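# The Limits of an Accelerated Perceptron: A Polynomial Memory–Sample Trade-off under Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) and its accelerated variants keep a few vectors in memory. On linearly separable data their guarantees depend polynomially on the inverse margin, whereas methods that store a matrix need only about $d$ examples in dimension $d$. We show that no update rule can close this gap. For every $\alpha>0$, we construct distributions with margin $d^{-O(1/\alpha)}$ on which any learner that keeps $S$ bits and reads $N$ independent examples has error $1/2-o(1)$ unless $NS\ge d^{5/2-\alpha}$, where $N,S\ge d$. The learner may be randomized, may use unlimited computation, and may output any classifier. In particular, every perceptron-like method with nearly linear memory makes $d^{3/2-o(1)}$ mistakes on some i.i.d. stream with inverse-polynomial margin, although $O(d\log d)$ mistakes are achievable with nearly quadratic memory. The same trade-off holds for the squared-hinge loss and for polynomially conditioned least squares. The proof simulates a memory-bounded learner by a small number of matrix–vector products with a hidden matrix.

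## 1 Introduction

A model *interpolates* the data when one parameter vector minimizes the loss on every example. Vaswani, Bach and Schmidt [1] showed that constant step-size SGD with Nesterov momentum attains accelerated rates under a strong growth condition, which is a quantitative form of interpolation. They also derived an accelerated stochastic perceptron. For data with margin $\tau$ that is uniform on $c$ points, its error after $N$ steps is $O(c^2/(\tau^6N^2))$. Unlike variance-reduced methods, it needs neither a table of gradients nor full passes over the data.

The price is a polynomial dependence on the margin. The same holds for the classical bound of $1/\tau^2$ mistakes [2], and accelerated SGD for least squares depends polynomially on the condition number [3]. There is no statistical reason for this price in dimension $d$: cutting-plane learners make $O(d\log(1/\tau))$ mistakes [4]. However, they store about $d^2$ numbers. This leaves a basic question about acceleration under interpolation. Could a better momentum scheme, still keeping only a few vectors, be nearly as sample-efficient?

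Known lower bounds do not answer it. The limits on acceleration in [5] are statistical and hold regardless of memory. Memory–sample trade-offs were proposed by Steinhardt, Valiant and Wager [6] and proved for parities by Raz [7]. For real-valued linear problems with i.i.d. data, the closest work is that of Sharan, Sidford and Valiant [8]. They proved that isotropic Gaussian regression with subquadratic memory needs $\Omega(d\log\log(1/\epsilon))$ examples to reach accuracy $\epsilon$. They conjectured that ill-conditioning forces a polynomial overhead. A recent preprint [9] improves their bound to $\Omega(d\log(1/\epsilon))$, which is still nearly linear in $d$ at inverse-polynomial accuracy.

Polynomial separations are known in other models. Dagan, Kur and Shamir [10] treat one pass over a worst-case stream. Marsden et al. [11] and subsequent work [12–16] treat first-order and separation oracles. These oracles withhold information until the algorithm makes a suitable query, which an i.i.d. source cannot do.

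In this paper, we prove a polynomial trade-off for i.i.d. examples (Section 3). To our knowledge, it is the first for linear classification with inverse-polynomial margin that allows memory larger than the classifier itself. The main tool is a theorem that simulates the processing of a mini-batch by a few matrix–vector products (Section 4). We then derive lower bounds for perceptrons, for the squared-hinge loss and for least squares (Section 5). The last of these gives the kind of overhead conjectured in [8], for memory below $d^{3/2}$ and for a design that is a truncated mixture of Gaussians.

The proof borrows three ideas. Hiding a problem behind a matrix too large to store comes from [11]. Fixing the heavy parts of a distribution until the remainder is spread out comes from lifting theorems in communication complexity [17, 18]. We need a version over the reals, for arbitrary subspaces and at several scales. Finally, the hardness of Wishart matrices for matrix–vector algorithms follows [19, 20].

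## 2 Background

An example is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in\{-1,1\}$. A distribution has *margin* $\tau$ if some unit vector $w$ satisfies $y\langle w,x\rangle\ge\tau$ on its support.

A *learner with $S$ bits* has a state in $\{0,1\}^S$. It reads $N$ i.i.d. examples, and after each one it replaces its state by an arbitrary measurable function of the time, the state and the example. It then predicts the label of a fresh example from the features and the final state. All these functions may use a random string that is independent of the data and is not charged to memory. This model includes finite-precision SGD with any form of momentum, Adam, and limited-memory quasi-Newton methods.

We write $\|\cdot\|$ for the Euclidean or operator norm, $|\cdot|$ for the Frobenius norm of a matrix, and $\Pi_A$ for the orthogonal projection onto $A$. A *Gaussian* vector or matrix has independent $N(0,1)$ entries. Total variation distance is denoted by $\mathrm{TV}$.

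Throughout, we fix $\alpha\in(0,1/2)$ and an integer $a\ge5$, and we assume that $d$ is sufficiently large in terms of both. We set

$$
L=\lceil 2/\alpha\rceil,\qquad Q=d^{a},\qquad k=\Big\lfloor \frac{\sqrt d}{100L}\Big\rfloor,\qquad \beta=Q^{-2L-6}.
$$

A *grid vector* has entries in $Q^{-2L-9}\mathbb Z\cap[-1,1]$. A *grid subspace* is a span of grid vectors.

## 3 A memory–sample trade-off under interpolation

Our main result is the following theorem (with the proof in Appendix A.5).

**Theorem 1 (Trade-off).** *There is a random distribution $\mathcal D$ on examples, with an associated vector $w^*$, that has the following properties.*

1. *On the support of $\mathcal D$ we have $|\langle w^*,x\rangle-y|\le d^{4-a}$, and the margin is at least $\tau=d^{-a(2L+7)}$. The smallest eigenvalue of $\mathbb E[xx^\top]$ is at least $d^{-C}$, where $C$ depends only on $a$ and $\alpha$.*

2. *Suppose that $S\ge d$ and $\max\{N,d\}\cdot S\le d^{5/2-\alpha}$. Then every learner with $S$ bits and $N$ examples has error probability at least*
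$$
\tfrac12-d^{-\alpha/3},
$$
*where the probability includes the draw of $\mathcal D$.*

With unrestricted memory, $O(d)$ examples suffice for any constant error. The proof uses the memory bound only once every $\lfloor d/8\rfloor$ examples. The theorem therefore also covers methods that process mini-batches of this size with unlimited working memory.

### 3.1 The hard distribution

Let $K=\lfloor d/(2k)\rfloor$, $D_0=d-Kk$, $\varepsilon=Q^{-2L-4}$ and $\theta=Q^{-1}$. For each *type* $t\in\{1,\dots,K\}$, draw independent Gaussian matrices

$$
U_t\in\mathbb R^{D_0\times k},\qquad G_t\in\mathbb R^{(k-1)\times k}.
$$

To generate an example, draw a uniform type $t$, a uniform label $y$, and Gaussian vectors $h\in\mathbb R^{D_0}$, $z\in\mathbb R^{k-1}$ and $g\in\mathbb R^k$. The feature vector is $x=(h,x_1,\dots,x_K)$, where

$$
x_t=U_t^\top h+\varepsilon\,(G_t^\top z+\theta y e_1)+\beta g,
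\qquad
x_s=U_s^\top h\quad(s\ne t). \tag{1}
$$

Let $v_t$ be the null vector of $G_t$ whose first coordinate is $1$, and define

$$
w=\frac1{\varepsilon\theta}\Big(-\sum_tU_tv_t,\;v_1,\dots,v_K\Big).
\qquad\text{Then}\qquad
\langle w,x\rangle=y+\frac{\langle v_t,g\rangle}{Q}. \tag{2}
$$

We obtain $\mathcal D$ by discarding some unlikely events and rescaling.

To classify examples of type $t$, a learner needs an approximate null vector of $G_t$. All information about $G_t$ lies beneath the much larger mask $U_t^\top h$, and $U_t$ is too large to store. We show that a mini-batch of $d/8$ examples lets the learner remove the mask in only about $S/d$ directions. About $k\approx\sqrt d$ directions are needed, so the number of examples is at least about $d\cdot\sqrt d\cdot d/S$.

The many types serve one purpose. They ensure that a mini-batch contains at most $k$ examples of any given type, which is what the next section requires.

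## 4 Simulating a mini-batch with matrix–vector products

In the next theorem (with the proof in Appendix A.3), $u$ is the mask and $\Xi$ holds the data beneath it. The weight $P$ represents what the current state reveals about $u$, and the function $F$ computes the next state.

**Theorem 2 (Simulation).** *Let $d/3\le D\le d$, $1\le m\le k$ and $S\le d^2/4$. Let $u\in\mathbb R^{D\times k}$, $H\in\mathbb R^{m\times D}$ and $E\in\mathbb R^{m\times k}$ be independent Gaussian matrices. Let $P:\mathbb R^{D\times k}\to[0,1]$ be measurable, and let $F$ be a measurable function with at most $2^S$ values. Set*

$$
r=8Lk^{1/L}\Big(1+\frac{S}{D\log_2Q}\Big).
$$

*There is a randomized procedure, depending only on $P$ and $F$, that reads $u$, multiplies an unknown matrix $\Xi\in\mathbb R^{m\times k}$ or its transpose by at most $2r$ grid vectors, and outputs a value $\widehat M$. For every $\Xi$ with $|\Xi|\le Q^{-2L-3}$,*

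$$
\mathbb E\Big[P(u)\,\mathrm{TV}\big(\widehat M,\;F(H,Hu+\Xi+\beta E)\;\big|\;u\big)\Big]\le d^{-2}\big(\mathbb EP+2^{-S}\big),
$$

*where the distance is between the two conditional laws given $u$.*

Few products cannot detect a missing row. We use the following known form of this fact [19, 20], and include a short proof in Appendix A.4.

**Lemma 1.** *Let $\Gamma\in\mathbb R^{\nu\times p}$ be Gaussian, with $p\ge k$. Consider a randomized algorithm that adaptively computes $q\le k/2$ products $\Gamma^\top\Gamma v$. Its acceptance probabilities for $\nu=k-1$ and $\nu=k$ differ by at most $\sqrt{q/k}$.*

If $G_t$ had $k$ rows, the vector $G_t^\top z$ would hide the label in (1). By Theorem 2 and Lemma 1, a learner with few bits and few examples cannot tell that it has only $k-1$.

## 5 Implications for faster perceptrons

The two corollaries below are proved in Appendix A.6. In both, $N,S\ge d$ and $NS\le d^{5/2-\alpha}$.

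**Corollary 1 (Mistakes).** *For every online classifier with $S$ bits, there is a distribution with margin $d^{-10L-35}$ on which it makes at least $(1/2-d^{-\alpha/3})N$ mistakes in expectation during the first $N$ i.i.d. rounds.*

Suppose that a method keeps polylogarithmically many vectors at polylogarithmic precision. Corollary 1 gives at least $d^{3/2-2\alpha}$ mistakes, compared with $O(d\log d)$ for cutting planes. Taking $\alpha=1/8$ shows that, for an absolute constant $c>0$, no such method has a mistake bound of $O(d\,\tau^{-c})$. In particular, the dependence on the margin in [1, 2] cannot be replaced by $d\cdot\mathrm{polylog}(d/\tau)$.

**Corollary 2 (Losses).** *Consider learners with $S$ bits, $N$ examples and real-valued predictions. For the distribution of Theorem 1:*

1. *The squared-hinge loss vanishes at $2w^*$, but every learner has expected squared-hinge loss at least $1-4d^{-\alpha/3}$.*

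2. *The least-squares problem with targets $\langle w^*,x\rangle$ is noiseless and has condition number at most $d^C$. Every learner that reads the targets rounded to at most $(a-5)\log_2d$ binary places has expected squared error at least $1-5d^{-\alpha/3}$.*

Predicting zero gives loss $1+o(1)$ in both cases, so the learner makes essentially no progress. The least-squares problem also satisfies the strong growth condition of [1], with constant at most $d^C$.

## 6 Conclusion

We showed that interpolation does not allow methods with nearly linear memory to be sample-optimal. Their overhead is polynomial even for linear classification with i.i.d. examples and inverse-polynomial margin.

We do not claim that the exponents are sharp. The trade-off says nothing about memory between $d^{3/2}$ and $d^2$, and the exponent in the margin is large. The conjecture of [8] for a single Gaussian design and all subquadratic memory is not settled here.

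## A Proofs

Sections A.1–A.3 use the notation of Theorem 2.

### A.1 A bound on high frequencies

**Lemma 2.** *Let $W\in\mathbb R^{m\times k}$ have singular values $\sigma_i$. For complex square-integrable functions $\phi$ and $\psi$,*

$$
\big|\mathbb E\,\phi(H)\psi(u)e^{\mathrm i\langle W,Hu\rangle}\big|\le\|\phi\|_2\|\psi\|_2\prod_i\min\{1,\sigma_i^{-D/2}\}.
$$

*Proof.* Let $X,Y$ be independent scalar Gaussians with density $\gamma$. The form $\mathbb E\,\phi(X)\psi(Y)e^{\mathrm i\sigma XY}$ has norm at most $1$. By Plancherel's theorem, its absolute value is also at most

$$
\sqrt{2\pi/\sigma}\,\|\phi\gamma\|_{L^2(dx)}\|\psi\gamma\|_{L^2(dx)}\le\sigma^{-1/2}\|\phi\|_2\|\psi\|_2 .
$$

In the singular bases of $W$, the form in the lemma is a tensor product of such scalar forms, $D$ for each singular value, and of expectations over the unused coordinates. Norms multiply under tensor products. ∎

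**Layers.** Let $\delta_\ell^2=c\,Q^{-2\ell}$ for $0\le\ell<L$, where $c\in[1/2,1]$ is chosen so that $\sum_\ell\delta_\ell^2=1$. Write

$$
H=\sum_\ell\delta_\ell H^\ell,\qquad u=\sum_\ell\delta_\ell u^\ell,
$$

with independent Gaussian layers $\mathbf H=(H^\ell)$ and $\mathbf u=(u^\ell)$. Call a tuple of layers *bounded* if all its entries lie in $[-d,d]$.

**Flags.** A *weight* is a measurable function of $\mathbf H$, or of $\mathbf u$, with values in $[0,1]$. For a weight $\rho(\mathbf H)$ and a grid subspace $A\subseteq\mathbb R^m$, let

$$
\rho^\ell_A=\mathbb E\big[\rho\;\big|\;(H^{\ell'})_{\ell'\ne\ell},\ \Pi_AH^\ell\big].
$$

Set $\lambda=Q^{D/(8k^{1/L})}$ and $A_{-1}=\{0\}$. For $\ell=0,\dots,L-1$, let $A_\ell$ maximize $\lambda^{-\dim A}\rho^\ell_A(\mathbf H)$ over the grid subspaces $A\supseteq A_{\ell-1}$, with ties broken in a fixed order. We call $\mathbf A=(A_0,\dots,A_{L-1})$ the *flag of $\rho$ at $\mathbf H$*, and $A_{L-1}$ its *top*. By construction,

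$$
\rho^\ell_{A'}(\mathbf H)\le\lambda^{\dim A'-\dim A_\ell}\,\rho^\ell_{A_\ell}(\mathbf H)
\quad\text{for all grid subspaces }A'\supseteq A_\ell. \tag{3}
$$

The constant weight $1$ has the zero flag. We define the flag $\mathbf B$ of a weight $P(\mathbf u)$ in the same way, using $u^\ell\Pi_B$ for $B\subseteq\mathbb R^k$.

Each side has at most $Q^{(2L+10)k^2}$ grid subspaces. Since $L^2k^2\le3D/10^4$,

$$
\#\{\text{flags on one side}\}\le Q^{D/250},\qquad (4Q/\beta)^{mk}\le Q^{D/250}. \tag{4}
$$

**Lemma 3.** *For any weight $\rho$, on either side,*
$$
\mathbb E\big[\rho\cdot\mathbf 1\{\text{the top of its flag has dimension}>r\}\big]\le2^{-S}Q^{-D/2}.
$$

*Proof.* Let $\eta=2^{-S}Q^{-D}$. For fixed $\ell$ and $A$,
$$
\mathbb E[\rho\,\mathbf 1\{\rho^\ell_A<\eta\}]=\mathbb E[\rho^\ell_A\mathbf 1\{\rho^\ell_A<\eta\}]\le\eta .
$$
By (4), the union of these events contributes at most $2^{-S}Q^{-D/2}$. Outside this union, comparing $A_\ell$ with $A_{\ell-1}$ and using $\rho\le1$ gives $\lambda^{\dim A_\ell-\dim A_{\ell-1}}\le1/\eta$. The top therefore has dimension at most $L\log(1/\eta)/\log\lambda=r$. ∎

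**Lemma 4.** *Fix weights $\rho(\mathbf H)$ and $P(\mathbf u)$, and flags $\mathbf A,\mathbf B$ with tops $A,B$. Suppose that*

$$
|\phi(\mathbf H)|\le\rho\,\mathbf 1\{\mathbf H\text{ bounded, flag of }\rho=\mathbf A\},\qquad
|\psi(\mathbf u)|\le P\,\mathbf 1\{\mathbf u\text{ bounded, flag of }P=\mathbf B\}.
$$

*If $|Z|\le Q^{2L+7}$ and $|\Pi_{A^\perp}Z\Pi_{B^\perp}|\ge Q^{2L}$, then*

$$
\big|\mathbb E\,\phi\,\psi\,e^{\mathrm i\langle Z,Hu\rangle}\big|\le Q^{-D/6}\;\mathbb E\rho\;\mathbb EP .
$$

*Proof.* **Choosing a layer.** Let $Z_\ell=\Pi_{A_\ell^\perp}Z\Pi_{B_\ell^\perp}$ for $\ell<L$, and let $Z_L=Z_{L-1}$. Let $t_\ell$ be the number of singular values of $Z_\ell$ that are at least $Q^{2\ell-1}$.

The flags are nested, so each singular value of $Z_\ell$ is at least the corresponding one of $Z_{\ell+1}$. Together with the assumption on $Z$, this gives $k\ge t_0\ge\dots\ge t_L\ge1$. Hence some $\ell<L$ satisfies

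$$
t_\ell\le k^{1/L}\,t_{\ell+1}.
$$

Fix this $\ell$. The matrix $\delta_\ell^2Z_\ell$ has at least $t_{\ell+1}$ singular values of size at least $Q/2$. All its singular values after the first $t_\ell$ are below $1/Q$.

**Rounding.** Keep the first $t_\ell$ terms of the singular value decomposition of $\delta_\ell^2Z_\ell$, and round their singular vectors to grid vectors. The rounding changes the matrix by at most $3k^{3/2}Q^{-2}\le1/Q$ in operator norm. Multiply the result by $\Pi_{A_\ell^\perp}$ on the left and by $\Pi_{B_\ell^\perp}$ on the right, and call it $W$. Then

$$
\delta_\ell^2Z_\ell=W+R,\qquad\|R\|\le2/Q,
$$

and $W$ has at least $t_{\ell+1}$ singular values of size at least $Q/3$. Adjoining the rounded vectors to $A_\ell$ and $B_\ell$ gives grid subspaces $A'$ and $B'$. Their dimensions are larger by at most $t_\ell$, and

$$
W=\Pi_{A'\cap A_\ell^\perp}\,W\,\Pi_{B'\cap B_\ell^\perp}.
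$$

**Separating the phase.** Condition on all layers other than $\ell$, and on $\Pi_{A_\ell}H^\ell$ and $u^\ell\Pi_{B_\ell}$. Then $\langle Z,Hu\rangle$ equals $\langle W+R,H^\ell u^\ell\rangle$, plus a function of $H^\ell$, plus a function of $u^\ell$. Absorb the last two phases into $\phi$ and $\psi$.

For bounded layers, $\langle R,H^\ell u^\ell\rangle$ is a sum of $mkD$ terms. Each is a function of $H^\ell$ times a function of $u^\ell$, and is bounded by $2d^2/Q$. These bounds sum to at most $2d^4/Q\le1$. Expanding the exponential therefore gives, on bounded layers,

$$
e^{\mathrm i\langle R,H^\ell u^\ell\rangle}=\sum_jc_j\,\phi_j(H^\ell)\psi_j(u^\ell),\qquad\sum_j|c_j|\le e,\qquad|\phi_j|,|\psi_j|\le1 .
$$

**Applying Lemma 2.** The remaining phase $\langle W,H^\ell u^\ell\rangle$ depends only on $\Pi_{A'}H^\ell$ and $u^\ell\Pi_{B'}$. We may thus replace $\phi\phi_j$ and $\psi\psi_j$ by their conditional expectations given these matrices.

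The first conditional expectation is bounded in absolute value by $\rho^\ell_{A'}$. It vanishes unless inequality (3) holds for $A'$, because that inequality is determined by the conditioning and holds wherever $\phi\ne0$. It is therefore bounded by $\lambda^{t_\ell}\rho^\ell_{A_\ell}$. Likewise, the second is bounded by $\lambda^{t_\ell}P^\ell_{B_\ell}$.

Apply Lemma 2, sum over $j$, and average over the conditioning using the independence of $\mathbf H$ and $\mathbf u$. We obtain $\mathbb E\rho\,\mathbb EP$ times

$$
e\,\lambda^{2t_\ell}(Q/3)^{-Dt_{\ell+1}/2}\le e\,\big(\sqrt3\,Q^{-1/4}\big)^{Dt_{\ell+1}}\le Q^{-D/6}.\qquad∎
$$

### A.2 Reproducing a function by Gaussian averages

For a subspace $\mathcal V\subseteq\mathbb R^{m\times k}$, let $\gamma^{\mathcal V}_s$ be the Gaussian law on $\mathcal V$ with covariance $s^2I$. For $f(X)=\int\widehat f(Z)e^{\mathrm i\langle Z,X\rangle}dZ$ with integrable $\widehat f$, define the *defect*

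$$
\Delta_{\mathcal V}(f)=(2d+1)\int|\widehat f(Z)|\,\min\Big\{1,\big(d\,Q^{-4L-2}|\Pi_{\mathcal V}Z|^2\big)^d\Big\}\,dZ .
$$

**Lemma 5.** *There are numbers $c_1,\dots,c_d\in[-2,2]$, depending only on $d$, such that for all $0<\sigma\le Q^{-2L-1}$ and all $X$,*

$$
\Big|f(X)-\sum_{l=1}^dc_l\,(f*\gamma^{\mathcal V}_{l\sigma})(X)\Big|\le\Delta_{\mathcal V}(f).
$$

*Proof.* Take $c_l=2(-1)^{l+1}\binom{2d}{d+l}/\binom{2d}{d}$. The binomial theorem gives

$$
1-\sum_{l=1}^dc_l\cos(l\varphi)=\frac{4^d}{\binom{2d}{d}}\sin^{2d}(\varphi/2).
$$

The right side lies between $0$ and $(2d+1)\min\{1,(\varphi/2)^{2d}\}$. Substitute $\varphi=\langle Z,V\rangle$ with $V\sim\gamma^{\mathcal V}_\sigma$, and take expectations. The left side becomes the Fourier multiplier of the difference in the lemma. Finally, $\mathbb E(\varphi/2)^{2d}\le(d\sigma^2|\Pi_{\mathcal V}Z|^2)^d$. ∎

### A.3 Proof of Theorem 2

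The procedure first draws the layers $\mathbf u$ conditionally on $u$. By convexity, it suffices to bound the total variation distance given $\mathbf u$.

Let $B$ be the top of the flag of $P$ at $\mathbf u$. Call $\mathbf u$ *good* if it is bounded and $\dim B\le r$. If $\mathbf u$ is not good, the procedure outputs a default value. By Lemma 3, the Gaussian tail bound and $S\le d^2/4$,

$$
\mathbb E[P\,\mathbf 1\{\mathbf u\text{ not good}\}]\le2^{-S}Q^{-D/2}+2LDk\,e^{-d^2/2}\le2^{-S}d^{-2}. \tag{5}
$$

From now on, $\mathbf u$ is good.

**Step 1: splitting the output.** Let $\mathcal C=[-Q,Q]^{m\times k}$. For each value $M$ of $F$, let $\rho_M(\mathbf H)$ be the fraction of $Y\in\mathcal C$ for which $F(H,Y)=M$. Thus $\sum_M\rho_M=1$.

For $X\in\mathbb R^{m\times k}$, put $Y=Hu+X+\beta E$. For each flag $\mathbf A$ whose top $A$ has dimension at most $r$, define

$$
f_{M,\mathbf A}(X)=\Pr\big(F(H,Y)=M,\ Y\in\mathcal C,\ \mathbf H\text{ bounded, flag of }\rho_M=\mathbf A\;\big|\;\mathbf u\big),
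$$

and let $p_{\mathbf A}=\sum_Mf_{M,\mathbf A}$. Then $\sum_{\mathbf A}p_{\mathbf A}(X)\le1$ for every $X$. Moreover,

$$
1-\sum_{\mathbf A}p_{\mathbf A}(\Xi)\le d^{-3}. \tag{6}
$$

To see this, note that $\mathbf H$ is bounded and $Y\in\mathcal C$ except with probability $e^{-d}$. Given $\mathbf H$, the density of $Y$ is at most $\beta^{-mk}$. By Lemma 3, flags whose top has dimension above $r$ therefore contribute at most $(2Q/\beta)^{mk}\cdot2^S\cdot2^{-S}Q^{-D/2}$. Now (4) gives (6).

**Step 2: the defects are small.** Let $\mathcal V_A=\{\Pi_{A^\perp}X\Pi_{B^\perp}:X\in\mathbb R^{m\times k}\}$, and write $\mathcal V_0$ for the case $A=\{0\}$. Set

$$
\mathcal E=\sum_{M,\mathbf A}\Delta_{\mathcal V_A}(f_{M,\mathbf A})+\sum_{\mathbf A}\Delta_{\mathcal V_0}(p_{\mathbf A}).
$$

We claim that

$$
\mathbb E[P\,\mathbf 1\{\mathbf u\text{ good}\}\,\mathcal E]\le Q^{-D/7}\,\mathbb EP. \tag{7}
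$$

Fourier inversion in $Y$ gives

$$
\widehat f_{M,\mathbf A}(Z)=(Q/\pi)^{mk}\,e^{-\beta^2|Z|^2/2}\;\mathbb E_{\mathbf H}\big[\phi(\mathbf H)e^{\mathrm i\langle Z,Hu\rangle}\big].
$$

Here $\phi(\mathbf H)$ is the average of $\mathbf 1\{F(H,Y)=M\}e^{-\mathrm i\langle Z,Y\rangle}$ over $Y\in\mathcal C$, multiplied by the indicator that $\mathbf H$ is bounded and the flag of $\rho_M$ is $\mathbf A$. So $\phi$ satisfies the hypothesis of Lemma 4 with weight $\rho_M$.

Fix a flag $\mathbf B$, and let $I_{\mathbf B}$ indicate that $\mathbf u$ is good and that $P$ has flag $\mathbf B$. Let $\mu(Z)$ denote the minimum in the definition of $\Delta_{\mathcal V_A}$. For every $Z$,

$$
\mu(Z)\;\mathbb E\big[P\,I_{\mathbf B}\,|\widehat f_{M,\mathbf A}(Z)|\big]\le Q^{mk}e^{-\beta^2|Z|^2/4}\,Q^{-D/6}\;\mathbb E\rho_M\;\mathbb EP. \tag{8}
$$

This follows by considering three cases.

- If $|Z|>Q^{2L+7}=Q/\beta$, then the unused factor $e^{-\beta^2|Z|^2/4}$ is at most $Q^{-d}$.
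- If $|\Pi_{\mathcal V_A}Z|<Q^{2L}$, then $\mu(Z)\le Q^{-d}$.
- Otherwise, apply Lemma 4 with $\psi$ equal to $PI_{\mathbf B}$ times the conjugate phase of $\widehat f_{M,\mathbf A}(Z)$.

For $p_{\mathbf A}$, the corresponding function $\phi$ is bounded by $\mathbf 1\{\mathbf H\text{ bounded}\}$. We can then use the weight $1$, whose flag is zero. This gives (8) for $p_{\mathbf A}$, with $\mathcal V_0$ in place of $\mathcal V_A$ and $1$ in place of $\mathbb E\rho_M$.

Integrate (8) using $\int e^{-\beta^2|Z|^2/4}dZ\le(4/\beta)^{mk}$, and sum over $M$, $\mathbf A$ and $\mathbf B$. By (4), the left side of (7) is at most $2(2d+1)Q^{3D/250-D/6}\,\mathbb EP$. This proves (7).

**Step 3: most of $\Xi$ can be erased.** Let $\sigma_1=Q^{-2L-2}$ and $\sigma_2=Q^{-2L-1}$, so that $|\Xi|\le\sigma_1/Q$.

The difference $\Xi-\Xi\Pi_B$ lies in $\mathcal V_0$. Shifting $\gamma^{\mathcal V_0}_{l\sigma_1}$ by this difference changes it by at most $1/Q$ in $L^1$. Lemma 5 and $\sum_{\mathbf A}p_{\mathbf A}\le1$ give

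$$
\sum_{\mathbf A}|p_{\mathbf A}(\Xi)-p_{\mathbf A}(\Xi\Pi_B)|\le2\mathcal E+2d/Q. \tag{9}
$$

Now let $\Xi_A=\Xi-\Pi_{A^\perp}\Xi\Pi_{B^\perp}$. This shift depends on $A$, so we first bound $p_{\mathbf A}$ throughout a neighbourhood of $\Xi$.

Put $\kappa=\sqrt{1+1/d}$. In dimension at most $d$, the inequality $|X|^2/\kappa^2-|X-V|^2\le d|V|^2$ shows that the Gaussian densities satisfy

$$
\gamma_s(X-V)\le\sqrt e\;e^{d|V|^2/(2s^2)}\,\gamma_{\kappa s}(X).
$$

Combining this with Lemma 5 at scale $\sigma_2$, we get for all $V\in\mathcal V_0$

$$
p_{\mathbf A}(\Xi+V)\le\Lambda_{\mathbf A}\,e^{d|V|^2/(2\sigma_2^2)},
\qquad
\Lambda_{\mathbf A}=\Delta_{\mathcal V_0}(p_{\mathbf A})+2\sqrt e\sum_{l=1}^d\big(p_{\mathbf A}*\gamma^{\mathcal V_0}_{\kappa l\sigma_2}\big)(\Xi). \tag{10}
$$

The Gaussians in $\Lambda_{\mathbf A}$ do not depend on $\mathbf A$. Hence $\sum_{\mathbf A}\Lambda_{\mathbf A}\le4d+\mathcal E$.

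Let $\gamma$ be the density of $\gamma^{\mathcal V_A}_{l\sigma_1}$ with $l\le d$, and let $\gamma'$ be its shift by $\Xi_A-\Xi\in\mathcal V_A$. We have

$$
\chi^2(\gamma'\,\|\,\gamma)\le e^{1/Q^2}-1\le2/Q^2,\qquad
\int e^{d|V|^2/\sigma_2^2}\,\gamma(V)\,dV\le(1-2d^3/Q^2)^{-d/2}\le2 .
$$

By (10) and the Cauchy–Schwarz inequality,

$$
\int_{\mathcal V_A}p_{\mathbf A}(\Xi+V)\,|\gamma(V)-\gamma'(V)|\,dV\le2\Lambda_{\mathbf A}/Q .
$$

Apply Lemma 5 at scale $\sigma_1$ to each $f_{M,\mathbf A}$, at both $\Xi$ and $\Xi_A$. Summing first over $M$ and then over $\mathbf A$ gives

$$
\sum_{M,\mathbf A}|f_{M,\mathbf A}(\Xi)-f_{M,\mathbf A}(\Xi_A)|\le2\mathcal E+\frac{4d}{Q}(4d+\mathcal E)\le3\mathcal E+\frac{16d^2}{Q}. \tag{11}
$$

**Step 4: the procedure.** It performs the following operations.

1. Multiply $\Xi$ by a grid basis of $B$. This determines $\Xi\Pi_B$.
2. Draw $\mathbf A$ with probability $p_{\mathbf A}(\Xi\Pi_B)$.
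3. Multiply $\Xi^\top$ by a grid basis of $A$. This determines $\Xi_A$.
4. Output $M$ with probability $f_{M,\mathbf A}(\Xi_A)/p_{\mathbf A}(\Xi_A)$.

If no flag is drawn, or the denominator is zero, it outputs the default value. It uses at most $2r$ products.

The $\ell_1$ distance between its probabilities for the pairs $(M,\mathbf A)$ and the numbers $f_{M,\mathbf A}(\Xi)$ is at most

$$
\sum_{\mathbf A}|p_{\mathbf A}(\Xi\Pi_B)-p_{\mathbf A}(\Xi_A)|+\sum_{M,\mathbf A}|f_{M,\mathbf A}(\Xi_A)-f_{M,\mathbf A}(\Xi)| .
$$

This is at most the bound in (9) plus twice the bound in (11). Adding (6), the total variation distance given $\mathbf u$ is at most

$$
d^{-3}+2d/Q+32d^2/Q+8\mathcal E\le\tfrac12d^{-2}+8\mathcal E .
$$

Multiplying by $P$, taking expectations, and using (5) and (7) proves the theorem. ∎

### A.4 Proof of Lemma 1

Repeated directions give no information, so we may assume that the queries are orthonormal. Let $V_l$ be the span of the first $l$ queries. We maintain the following invariant: conditionally on the answers so far,
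$$
\Gamma^\top\Gamma=C_l+\Gamma_l^\top\Gamma_l,
$$
where $C_l$ is known and $\Gamma_l$ has $\nu-l$ independent Gaussian rows in $V_l^\perp$.

Let $v\in V_l^\perp$ be the next query. Rotate the rows of $\Gamma_l$ so that $\Gamma_lv=\sqrt s\,e_1$, where $s\sim\chi^2_{\nu-l}$. This rotation is independent of the restriction of $\Gamma_l$ to $V_{l+1}^\perp$. The first row is therefore $\sqrt s\,v+g$, with $g$ an independent Gaussian in $V_{l+1}^\perp$. The other rows form $\Gamma_{l+1}$. The answer is $C_lv+sv+\sqrt s\,g$, which reveals exactly $(s,g)$, so the invariant is preserved.

Only the law of $s$ depends on $\nu$. Let $\psi_0$ be the digamma function. For $b\ge2$,

$$
\mathrm{KL}(\chi^2_b\,\|\,\chi^2_{b+1})=\int_0^{1/2}\big(\psi_0(b/2+t)-\psi_0(b/2)\big)\,dt\le\tfrac18\psi_0'(b/2)\le\frac1{2b}.
$$

Here $b=k-1-l\ge k/2$. The chain rule bounds the divergence between the two transcripts by $q/k$, and Pinsker's inequality completes the proof. ∎

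### A.5 Proof of Theorem 1

**The distribution.** Call the matrices in Section 3.1 *regular* if $\|U_t\|\le d$, $\|G_t\|\le d$ and $\|v_t\|\le d^3$ for all $t$. The direction of $v_t$ is uniform, so $\Pr(\|v_t\|>d^3)\le\sqrt k\,d^{-3}$. The matrices are therefore regular with probability at least $1-1/d$.

To obtain $\mathcal D$, condition the matrices on being regular, condition each example on $\|h\|,\|z\|,\|g\|\le d$, and divide $x$ by $d^3$. Set $w^*=d^3w$.

Then $\|x\|\le1$, and (2) gives $|\langle w^*,x\rangle-y|\le d^4/Q$. Also $\|w\|\le d^5/(\varepsilon\theta)\le Q^{2L+6}$, so the margin is at least $Q^{-2L-7}$.

For the eigenvalue bound, take a unit vector $b=(b_0,b')$ with $b'=(b_1,\dots,b_K)$. The truncated vectors $h$ and $g$ are centred, isotropic and independent of the other variables, with coordinate variance at least $1/2$. Hence

$$
d^6\,\mathbb E\langle b,x\rangle^2\ge\frac12\Big\|b_0+\sum_sU_sb_s\Big\|^2+\frac{\beta^2\|b'\|^2}{2K}.
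$$

If $\|b'\|\le1/(4d^2)$, the first term is at least $1/8$. Otherwise, the second is at least an inverse polynomial in $d$. This proves part 1.

For part 2, note that $N,S\le d^{3/2}$. The two conditionings change the law of the whole experiment by at most $2/d$ in total variation, so we may work with (1) directly.

Fix the type $t$ of the test example, and write $U=U_t$ and $G=G_t$. Also fix the following, all of which are independent of $(U,G)$:

- the learner's random string;
- the matrices of the other types;
- the types and labels of the training examples;
- the vectors $z$ and $g$ of the training examples of other types.

Split the stream into $T\le10\max\{N,d\}/d$ batches of at most $\lfloor d/8\rfloor$ examples. The expected number of examples of type $t$ in a batch is at most $k/3$. Except with probability $Te^{-\Omega(k)}$, every batch therefore contains at most $k$ of them, and we assume that this holds.

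Let $\Gamma$ consist of the columns of $G$, followed by the vectors $z$ of all examples of type $t$, including the test example. It is a Gaussian matrix with $k-1$ rows. We construct a simulator that knows $U$ and accesses $\Gamma$ only through products with $\Gamma^\top\Gamma$.

**One batch.** Suppose that the earlier batches have been simulated using at most $k/2$ products. Let $\pi$ consist of the current state and the list of grid vectors used so far, each marked with its batch and side. There are at most $2^{S'}$ possibilities for $\pi$, where $S'=S+d\log_2Q$.

For fixed $\Gamma$, let $P_\pi(U)$ be the probability that the simulator reaches $\pi$. Then

$$
\sum_\pi P_\pi(U)=1\quad\text{for every }U. \tag{12}
$$

The function $P_\pi$ depends on $\Gamma$ only through the answers to the products listed in $\pi$. The simulator therefore knows this function.

Suppose that the batch contains $m$ examples of type $t$. The simulator draws the vectors $h$ of the other examples, and can then compute those examples exactly. If $m=0$, this completes the batch.

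Otherwise, let $O_1$ and $O_2$ be orthonormal bases of the span of these vectors and of its complement. The complement has dimension $D\in[d/3,d]$. Let $H_*$ have as rows the vectors $h$ of the examples of type $t$. The simulator draws $H_*O_1$, and we condition on this matrix and on $O_1^\top U$. Under the prior,

$$
u=O_2^\top U\qquad\text{and}\qquad H=H_*O_2
$$

are independent Gaussian matrices. By (1), the next state has the form

$$
F(H,\;Hu+\Xi+\beta E),
$$

where $F$ is known to the simulator and the rows of $\Xi$ are the vectors $\varepsilon z_i^\top G$.

A product with $\Xi$ or $\Xi^\top$ can be read off from one product with $\Gamma^\top\Gamma$. Except with probability $e^{-d}$, we have $|\Xi|\le\varepsilon Q=Q^{-2L-3}$.

The simulator runs the procedure of Theorem 2 with parameter $S'\le d^2/4$ and weight $P_\pi$, viewed as a function of $u$. This uses at most $2r$ products, where $r\le40Lk^{1/L}S/d$. Sum the guarantee of Theorem 2 over $\pi$, using (12), and average over the conditioning and over $\Gamma$. The expected total variation error in the next state, given $(U,\Gamma,\pi)$, is at most $2d^{-2}+e^{-d}\le3d^{-2}$.

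**All batches.** We use one further product to obtain $G^\top z$ for the test example. Since $k^{1/L}\le d^{\alpha/4}$, the total number $q$ of products satisfies

$$
\frac qk\le\frac{2rT+1}{k}=O\Big(L^2k^{1/L}\,\frac{\max\{N,d\}\,S}{d^{5/2}}\Big)=O\big(L^2d^{-3\alpha/4}\big). \tag{13}
$$

In particular $q\le k/2$, as assumed above, and $T\le k$.

Replace the real batches by simulated ones, one at a time, from first to last. After a given batch, the real continuation depends only on the state, on $(U,\Gamma)$ and on fresh randomness. The errors therefore add up to at most $3Td^{-2}\le1/d$.

Finally, the simulator draws the test label $y$ and the test vectors $h$ and $g$. It forms the test example by (1), and accepts if the learner predicts $y$.

**Adding a row.** Run the same simulator on a Gaussian matrix $\Gamma$ with $k$ rows. By Lemma 1, its acceptance probability changes by at most $\sqrt{q/k}$.

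Now $G$ is square. Given $U$, $G$ and the final state, the test label enters the example only through

$$
G^\top z+\theta ye_1\sim N(\theta ye_1,\;G^\top G).
$$

The laws for $y=1$ and $y=-1$ are at total variation distance at most $\min\{1,\theta\|G^{-\top}e_1\|\}$. The quantity $1/\|G^{-\top}e_1\|$ is the distance from the first column of $G$ to the span of the others, so it is distributed as $|N(0,1)|$. The expected total variation distance is thus at most $2\sqrt\theta$, and the simulator accepts with probability at most $1/2+\sqrt\theta$.

Collecting the errors and averaging over the fixed randomness, including $t$, the learner is correct with probability at most

$$
\tfrac12+\sqrt{q/k}+O(1/d).
$$

By (13), this is at most $1/2+d^{-\alpha/3}$ for sufficiently large $d$. ∎

### A.6 Proofs of Corollaries 1 and 2

*Corollary 1.* Take $a=5$. The prediction in round $i\le N$ is made by a learner with $S$ bits and $i-1$ examples. Theorem 1 applies to every round with the same random distribution $\mathcal D$. Sum over the rounds, and fix a realization of $\mathcal D$ on which the expected number of mistakes is at least its average. ∎

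*Corollary 2.* Since $y\langle2w^*,x\rangle\ge1$ on the support, the squared-hinge loss vanishes at $2w^*$.

Let $\widehat y$ be the learner's prediction, and let $\bar y$ be its projection onto $[-1,1]$. The classifier that outputs $1$ with probability $(1+\bar y)/2$ has error $(1-\mathbb E[y\bar y])/2$. Theorem 1 gives $\mathbb E[y\bar y]\le2d^{-\alpha/3}$. Part 1 now follows from
$$
(1-y\widehat y)_+^2\ge1-2y\bar y .
$$

For part 2, recall that $|\langle w^*,x\rangle-y|\le d^{4-a}$. Rounding the target to the nearest multiple of $2^{-b}$, for any integer $0\le b\le(a-5)\log_2d$, therefore returns exactly $y$. So part 1 applies to the learner. Since $(\widehat y-y)^2\ge(1-y\widehat y)_+^2$, the triangle inequality gives

$$
\mathbb E\big(\widehat y-\langle w^*,x\rangle\big)^2\ge\Big(\sqrt{1-4d^{-\alpha/3}}-\frac1d\Big)^2\ge1-5d^{-\alpha/3}.\qquad∎
$$
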